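# Pipelined Block Updates for Latency-Constrained Linear Bandits: Minimax Regret in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a learner that, in each of $T$ rounds, receives $K$ feature vectors in $\mathbb R^d$, selects one, and observes a noisy linear reward. Known algorithms with near-optimal regret update a $d\times d$ matrix for each sample, while those running in time proportional to the input size $Kd$ have polynomially larger regret bounds or need spectral assumptions. This letter removes the trade-off. Samples are grouped into blocks, and the matrix operations for one block are carried out while the next is being collected. A block size $n$ yields regret $\tilde O(\sqrt{(d+Kn)T})$ with $\tilde O(Kd+d^2/n)$ operations in every round. Optimizing $n$, and using a first-order variant for short horizons, we attain the minimax regret $\min\{\sqrt{dT},K^{1/4}T^{3/4},T\}$ up to logarithmic factors, with $\tilde O(Kd)$ operations in every round and for any fixed feature sequence. The second rate matches a 1999 lower bound of Abe and Long, whose upper bound was $K^{1/2}T^{3/4}$. For adaptively chosen features, we obtain regret $\tilde O(d\sqrt T)$ at the same cost.

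## I. Introduction

Linear contextual bandits model repeated decisions, such as recommendation or link selection, in which the mean reward of an action is linear in its features. For features fixed in advance, regret $\tilde O(\sqrt{dT})$ is achievable [1], [2]. The sharpest bound known to us is $\sqrt{dT\ln T\ln K}$ times iterated logarithms [3]. For adaptively chosen features, the standard guarantee is $\tilde O(d\sqrt T)$ [4]. These methods maintain a Gram matrix at a cost of order $d^2$ per sample, even when the policy is rarely recomputed. The same cost appears in methods based on online Newton steps [5], [6]. When $K\ll d$, it far exceeds the cost of reading the features.

Research on faster algorithms has followed two main directions. Sketching methods replace the Gram matrix by a low-rank approximation, and their guarantees degrade with its spectral tail [7], [8]. Gradient methods avoid the matrix altogether. They attain $\sqrt T$ regret when the explored features are well conditioned [9], [10], and regret $O(K^{1/2}T^{3/4})$ in general [11], [12]. The latter bound is due to Abe and Long, who also proved a lower bound of order $K^{1/4}T^{3/4}$ in high dimension [11]. To our knowledge, the following question has remained open: can the minimax regret be attained on arbitrary features in time nearly linear in the input?

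In this work, we answer it affirmatively by adapting an idea of Skatchkovsky and Simeone [13], who studied the offloading of a training set to an edge processor. They send data in blocks that each carry a fixed overhead, train on earlier blocks while the next is in transit, and select the block size through a bias–variance trade-off. Here the overhead is computational: it is the cost of touching a dense matrix once. Longer blocks amortize this cost but require stronger regularization, which biases the estimates. We show that bias and variance can be paid for by two different forms of exploration, so that their costs add rather than multiply. Blocks of about $d/K$ samples then come at no cost in the order of the regret.

Several other ingredients are borrowed. Separating samples into levels is due to Auer [1], and varying the confidence level appears in [3]. Exploring with probability inversely proportional to an estimated gap comes from [11], [12]. Sampled curvature matrices have been used in online Newton methods [14] and, together with random projections, in incremental least squares [15]. The guarantees there concern the loss, whereas we need the variance of each prediction. We obtain it from an energy inequality of the type known for the LMS filter [16]. Our main technical step shows that this inequality survives the sampling of one row per block, simultaneously for all noise sequences.

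Sec. II describes the problem and the protocol, and Sec. III lists the assumptions. Sec. IV states and discusses the results, Sec. V gives an example, and Sec. VI concludes. Proofs are in the appendices.

## II. System model

In round $t=1,\dots,T$, the learner receives vectors $x_{t,1},\dots,x_{t,K}\in\mathbb R^d$, with $K\ge2$. It selects an arm $a_t$ and observes $\mu_{t,a_t}+\epsilon_{t,a_t}$, where $\mu_{t,a}=x_{t,a}^\top\theta$ and $\theta$ is unknown. The regret is

$$\mathrm{Reg}_T=\mathrm E\sum_{t=1}^T\Big(\max_a\mu_{t,a}-\mu_{t,a_t}\Big).\tag{1}$$

The *latency* is the largest number of operations performed in any single round, including all background work. Real arithmetic, square roots, and uniform or Gaussian draws have unit cost. The horizon $T$ is known. We write $\|x\|_A^2=x^\top Ax$ and

$$L=4+\ln(dKT),\qquad \Lambda=\ln(e+T/d)\le L,\qquad m=\lceil55L\rceil .$$

The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $L$.

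**Block estimator.** An estimator has a block size $n\le d$ and a regularization parameter $\lambda\ge4n$. It groups the samples it receives into consecutive blocks. Block $b$ has feature matrix $X_b\in\mathbb R^{n\times d}$ and reward vector $y_b$. When the block is complete, one row $\xi_b$ of $X_b$ is drawn uniformly at random. Starting from $w_1=0$ and $A_1=\lambda I$, the estimator computes

$$w_{b+1}=w_b+A_b^{-1}X_b^\top(y_b-X_bw_b),\tag{2}$$

$$A_{b+1}=A_b+\frac n8\,\xi_b\xi_b^\top .\tag{3}$$

Thus every sample enters the gradient, but only one per block enters the matrix.

The matrix is stored through a factor $F_b$ with $F_bF_b^\top=A_b^{-1}$. With $h=\sqrt{n/8}\,F_b^\top\xi_b$, it is updated as

$$F_{b+1}=F_b-\kappa\,(F_bh)h^\top,\qquad \kappa=\frac{1-(1+\|h\|^2)^{-1/2}}{\|h\|^2},\tag{4}$$

and it is unchanged if $h=0$. This is correct because $I-\kappa hh^\top=(I+hh^\top)^{-1/2}$. The estimator also forms $Z_b=F_bG_b$, where $G_b\in\mathbb R^{d\times m}$ has fresh i.i.d. $\mathcal N(0,1/m)$ entries. We call $(w_b,A_b,Z_b)$ *state* $b$, and we let state $0$ equal state $1$.

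**Pipelining.** Processing a block takes $O(nd+md^2)$ operations. These are divided evenly among the $n$ rounds in which the estimator receives the samples of the following block:

| Block being collected | 1 | 2 | 3 | $\cdots$ | $b$ |
|---|---|---|---|---|---|
| Block being processed | none | 1 | 2 | $\cdots$ | $b-1$ |
| State used for decisions | 0 | 1 | 2 | $\cdots$ | $b-1$ |

For the state $(w,A,Z)$ in use, define the prediction, the squared width, and its estimate as

$$\hat\mu(x)=x^\top w,\qquad \sigma^2(x)=\|x\|^2_{A^{-1}},\qquad \hat\sigma^2(x)=\|Z^\top x\|^2 .$$

Only $\hat\mu$ and $\hat\sigma$ are evaluated.

**Arm selection.** Given a target accuracy $\delta$, the learner runs $S=\max\{0,\lfloor\log_2(1/\delta)\rfloor\}$ estimators, one for each *level* $s=1,\dots,S$. Level $s$ has regularization $\lambda_s$, an exploration probability $q_s$, and parameters

$$\Delta_s=2^{-s},\qquad \ell_s=\ln(2K)+S-s,\qquad \tau_s=\frac{\Delta_s^2}{16\ell_s}.\tag{5}$$

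Each round starts with $\mathcal A_1=\{1,\dots,K\}$ and visits the levels in increasing order. Level $s$ uses its own estimator as follows.

1. If some $a\in\mathcal A_s$ has $\hat\sigma^2(x_{t,a})>\tau_s$, play the first such arm, give the sample to level $s$, and end the round.
2. Otherwise, with probability $q_s$, play a uniformly random arm of $\mathcal A_s$, give the sample to level $s$, and end the round.
3. Otherwise, let $\mathcal A_{s+1}$ contain the arms of $\mathcal A_s$ whose predictions are within $4\Delta_s$ of the largest prediction on $\mathcal A_s$.

A round that passes all levels plays any arm of $\mathcal A_{S+1}$ and discards the sample.

With $q_s^\circ=\min\{1,\sqrt{K\lambda_s/T}/\Delta_s\}$, we use three configurations:

| Configuration | Block size | $\lambda_s$ | $q_s$ | $\delta$ |
|---|---|---|---|---|
| Long blocks | $2\le n\le d$ | $nL$ | $q_s^\circ$ | $\sqrt{d\Lambda\ln(2K)/T}$ |
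| Unit blocks | $n=1$ | $4$ | $0$ | $\sqrt{d\Lambda\ln(2K)/T}$ |
| First order | $n=1$ | $1/\tau_s$ | $q_s^\circ$ | $(K\ln(2K)/T)^{1/4}$ |

The first-order configuration omits update (3) and step 1. It has $A_b=\lambda_sI$ throughout and stores no matrix.

## III. Technical assumptions

We use the usual assumptions for linear bandits with finitely many arms.

- **(A1)** We have $\|\theta\|\le1$ and $\|x_{t,a}\|\le1$ for all $t$ and $a$.
- **(A2)** The features are arbitrary but fixed before the first round. The variables $\epsilon_{t,a}$ are independent and satisfy $\mathrm E\,e^{u\epsilon_{t,a}}\le e^{u^2/2}$ for all real $u$.

No condition is placed on the rank, spectrum, or sparsity of the features. Random features independent of the learner and the noise are covered by conditioning. For our last result, we replace (A2) by a weaker assumption.

- **(A3)** The features of round $t$ may depend on all earlier rounds. The noise $\epsilon_{t,a_t}$ satisfies the bound in (A2) conditionally on everything that precedes it, including $a_t$.

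## IV. Regret analysis

We first describe how regret and latency depend on the block size.

**Theorem 1.** *Assume (A1) and (A2). For any $n\in\{1,\dots,d\}$, the corresponding long-block or unit-block configuration has latency at most $C(L^2Kd+Ld^2/n)$ and satisfies*

$$\mathrm{Reg}_T\le C\sqrt{dT\Lambda\ln(2K)}+CL^{3/2}\sqrt{K(n-1)T}.\tag{6}$$

*The first-order configuration has latency at most $CLKd$ and satisfies*

$$\mathrm{Reg}_T\le C\,(K\ln(2K))^{1/4}\,T^{3/4}.\tag{7}$$

*Proof:* See Appendix A.

The first term in (6) is due to the variance of the predictions. It is controlled by step 1 and does not depend on the block size. The second is due to the regularization bias, and it is controlled by step 2.

Treating the two separately is what makes long blocks affordable. Absorbing the bias into the confidence intervals would widen them by a factor of about $\sqrt n$. Controlling the whole error by random exploration, as in [11], [12], would multiply the variance term by about $\sqrt K$. The same separation accounts for the improvement from $K^{1/2}$ to $K^{1/4}$ in (7).

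Taking the longest block for which the bias term is dominated gives our main conclusion.

**Corollary 1.** *Assume (A1) and (A2). Use either the block size $\tilde n=\lceil d/(KL^3)\rceil$ or the first-order configuration, whichever has the smaller bound in Theorem 1. Then the latency is at most $CL^4Kd$, and*

$$\mathrm{Reg}_T\le C\min\Big\{\sqrt{dT\Lambda\ln(2K)},\ (K\ln(2K))^{1/4}T^{3/4},\ T\Big\}.\tag{8}$$

*Conversely, for $d,K,T\ge2$, every learner, regardless of its latency, has on some instance satisfying (A1) and (A2)*

$$\mathrm{Reg}_T\ge\tfrac1{16}\min\big\{\sqrt{dT},\ K^{1/4}T^{3/4},\ T\big\}.\tag{9}$$

*Proof:* See Appendix B.

Bound (9) is essentially known [2], [11], and we include it to cover all parameters under one normalization. The corollary shows that restricting the learner to nearly the time needed to read its input costs at most logarithmic factors in regret. The first bound in (8) is also free of the iterated logarithms in [3]. The two rates meet at $T\approx d^2/K$, which is the horizon at which about $d$ blocks can be processed. Below it, second-order information is not needed in the worst case.

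The level structure relies on (A2). For adaptive features, a single block estimator recovers the guarantee of [4] up to logarithmic factors.

**Theorem 2.** *Under (A1) and (A3), there is a learner with block size $n=d$, latency at most $CLKd$, and*

$$\mathrm{Reg}_T\le C\,d\sqrt{TL\Lambda}.\tag{10}$$

*Proof:* See Appendix C.

Beyond the current features, the second-order learners need $\tilde O(d^2)$ memory, which is initialized before the first round without access to the data. The first-order learner needs $O(Ld)$.

## V. Illustrative example

Let $K=\sqrt d$, so that each round has input size $d^{3/2}$. The table evaluates the regret bounds and latencies up to logarithmic factors. It does not report simulations.

| Method | Latency | Regret, $T=d$ | Regret, $T=d^3$ |
|---|---|---|---|
| Exact least squares [2], [3] | at least $d^2$ | $d$ | $d^2$ |
| Gradient methods [11], [12] | $d^{3/2}$ | $d$ | $d^{5/2}$ |
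| Corollary 1 | $d^{3/2}$ | $d^{7/8}$ | $d^2$ |
| Lower bound (9) | any | $d^{7/8}$ | $d^2$ |

At the long horizon, blocks of about $\sqrt d$ samples give the regret of least squares at the latency of a gradient method. At the short horizon, both earlier guarantees are linear in $T$, while (8) is sublinear.

## VI. Conclusions

We have shown that pipelining matrix operations with data collection, at a suitable block size, makes the minimax regret of linear contextual bandits attainable up to logarithmic factors with nearly linear work in every round. The results concern expected regret in exact arithmetic, and we have not optimized the logarithmic factors in the latency. Two questions are left open. One is whether the quadratic memory is necessary at long horizons. The other is whether the dependence on $K$ in (8) can be retained at this latency for adaptive features, which Theorem 2 does not establish.

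## Appendix A: Proof of Theorem 1

### 1) Properties of one estimator

Pad the samples received by an estimator with zero features and zero noise, so that there are $B=\lceil T/n\rceil$ blocks. The features may be chosen adaptively. We use only that $\xi_j$ is a uniform row of $X_j$ conditionally on

$$\mathcal H_j=(X_1,\xi_1,\dots,X_{j-1},\xi_{j-1},X_j).$$

Let $\rho=n/\lambda\le1/4$ and $Q_j=X_jA_j^{-1}X_j^\top$. By (A1), $0\preceq Q_j\preceq\rho I$.

Hold a realization of all $X_j$ and $\xi_j$ fixed. For an arbitrary vector

$$z=(\sqrt\lambda\,\vartheta,v_1,\dots,v_B)\in\mathbb R^D,\qquad D=d+nB\le 2d+T,$$

run (2) with $y_j=X_j\vartheta+v_j$. Define $e_j=w_j-\vartheta$, $p_j=X_je_j$ and $r_j=v_j-p_j$. These vectors are linear in $z$. Since $e_{j+1}=e_j+A_j^{-1}X_j^\top r_j$, we have

$$\|e_{j+1}\|_{A_j}^2=\|e_j\|_{A_j}^2+2p_j^\top r_j+r_j^\top Q_jr_j.\tag{11}$$

Moreover, $\|e_{j+1}\|^2_{A_{j+1}}=\|e_{j+1}\|^2_{A_j}+\omega_j$, where we define

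$$\omega_j=\frac n8(\xi_j^\top e_{j+1})^2,\qquad \bar\omega_j=\frac18\|X_je_{j+1}\|^2=\frac18\|p_j+Q_jr_j\|^2.\tag{12}$$

In the first-order configuration, set $\omega_j=\bar\omega_j=0$.

**Lemma 1.** *In each configuration, with probability at least $1-T^{-2}/2$, the following holds simultaneously for all $z\in\mathbb R^D$ and $0\le b\le B$:*

$$\|e_{b+1}\|^2_{A_{b+1}}+\frac12\sum_{j\le b}\big(\|p_j\|^2+\|r_j\|^2\big)\le2\|z\|^2.\tag{13}$$

*Proof.* We have

$$2p_j^\top r_j=\|v_j\|^2-\|p_j\|^2-\|r_j\|^2,\qquad 2\bar\omega_j\le\tfrac12\|p_j\|^2+\tfrac{\rho^2}2\|r_j\|^2.$$

Since $1-\rho-\rho^2/2\ge1/2$, identity (11) gives

$$\|e_{j+1}\|^2_{A_j}+2\bar\omega_j+\tfrac12\big(\|p_j\|^2+\|r_j\|^2\big)\le\|e_j\|^2_{A_j}+\|v_j\|^2.\tag{14}$$

Write $\omega_j=z^\top\Omega_jz$ and $\bar\omega_j=z^\top\bar\Omega_jz$ with positive semidefinite $D\times D$ matrices. The map $z\mapsto e_{j+1}$ is determined by $\mathcal H_j$, so $\mathrm E[\Omega_j\mid\mathcal H_j]=\bar\Omega_j$. Let $M_b=\sum_{j\le b}(\Omega_j-2\bar\Omega_j)$. Summing (14) bounds the left side of (13) by

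$$\lambda\|\vartheta\|^2+\sum_{j\le b}\|v_j\|^2+z^\top M_bz.\tag{15}$$

It therefore suffices to show that $M_b\preceq I$ for all $b$. If $n=1$, then $\Omega_j=\bar\Omega_j$ and this holds surely.

For long blocks, $\rho=1/L$. Let $\chi_j$ be the indicator that $M_i\preceq I$ for all $i<j$, which is determined by $\mathcal H_j$. If $\chi_j=1$, then (14), together with (15) for $b=j-1$, gives $\|e_{j+1}\|^2_{A_j}\le2\|z\|^2$ for all $z$. Hence

$$\omega_j\le\frac n{8\lambda}\|e_{j+1}\|^2_{A_j}\le\frac{\|z\|^2}{4L}.$$

Thus $W_j=4L\chi_j\Omega_j$ satisfies $0\preceq W_j\preceq I$, and

$$\log\mathrm E[e^{W_j}\mid\mathcal H_j]\preceq\mathrm E[e^{W_j}\mid\mathcal H_j]-I\preceq2\,\mathrm E[W_j\mid\mathcal H_j].$$

We use the following consequence of Lieb's theorem [17, Cor. 3.3]: for a fixed symmetric matrix $H$ and a random symmetric matrix $W$,

$$\mathrm E\operatorname{tr}\exp(H+W)\le\operatorname{tr}\exp(H+\log\mathrm Ee^W).$$

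Together with monotonicity of the trace exponential, it shows that

$$\operatorname{tr}\exp\Big(4L\sum_{j\le b}\chi_j(\Omega_j-2\bar\Omega_j)\Big)$$

is a nonnegative supermartingale with initial value $D$. At the first $b$ with $M_b\not\preceq I$, its value exceeds $e^{4L}$. By Ville's maximal inequality, this has probability at most $De^{-4L}\le T^{-2}/2$. ∎

The event in Lemma 1 depends only on the $X_j$ and $\xi_j$. To use it, let $\bar e_b$ be the error $e_b$ for $z=(\sqrt\lambda\,\theta,0)$, with $\bar e_0=\bar e_1$. Let $v$ collect the actual noise values. By linearity, the actual prediction error decomposes as

$$x^\top(w_b-\theta)=x^\top\bar e_b+c_b(x)^\top v,\tag{16}$$

where $c_b(x)$ depends only on $x$ and on the $X_j$ and $\xi_j$. We call these two terms the *bias* and the *noise term*.

On the event of Lemma 1, $(x^\top e_b)^2\le2\|x\|^2_{A_b^{-1}}\|z\|^2$ for every $z$. Therefore

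$$\|c_b(x)\|^2\le2\|x\|^2_{A_b^{-1}},\qquad (x^\top\bar e_b)^2\le2\lambda\|x\|^2_{A_b^{-1}}.\tag{17}$$

For $z=(\sqrt\lambda\,\theta,0)$ we have $r_j=-p_j$, so (13) also gives $\sum_b\|X_b\bar e_b\|^2\le2\lambda$. To account for the pipeline delay, note that for $b\ge2$,

$$X_b\bar e_{b-1}=X_b\bar e_b+\big(X_bA_{b-1}^{-1}X_{b-1}^\top\big)X_{b-1}\bar e_{b-1}.$$

The matrix in parentheses has norm at most $\rho$. The triangle inequality then yields

$$\sum_{b=1}^B\|X_b\bar e_{b-1}\|^2\le2(1+\rho)^2\lambda\le4\lambda.\tag{18}$$

**Lemma 2.** *If update (3) is used and $\lambda\ge 4n$, then*

$$\mathrm E\sum_{b=1}^B\operatorname{tr}(X_bA_{b-1}^{-1}X_b^\top)\le9d\Lambda.$$

*Proof.* Let $u_b=\frac n8\|\xi_b\|^2_{A_b^{-1}}\le1/32$, so that $\mathrm E[u_b\mid\mathcal H_b]=\operatorname{tr}Q_b/8$. Since $\det A_{b+1}=(1+u_b)\det A_b$,

$$\sum_bu_b\le\frac{33}{32}\ln\frac{\det A_{B+1}}{\det A_1}\le\frac{33}{32}\,d\ln\Big(1+\frac{nB}{8\lambda d}\Big)\le\frac{33}{32}\,d\Lambda.\tag{19}$$

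Also $A_b\preceq\frac{33}{32}A_{b-1}$, so $A_{b-1}^{-1}\preceq\frac{33}{32}A_b^{-1}$. The claim follows from $8(33/32)^2<9$. ∎

### 2) Independence and good events

Give each level its own independent copy of the noise table $(\epsilon_{t,a})$, and use copy $s$ for the samples given to level $s$. The level is selected before the reward is seen, so this does not change the law of the process. Let $\mathcal F_s$ be generated by all of the learner's internal randomness and by copies $1,\dots,s-1$.

We claim that, for every round, the following are $\mathcal F_s$-measurable: whether level $s$ is reached, the set $\mathcal A_s$, the step taken at level $s$, and the arm played if the round ends there.

We argue by induction on $s$. The first two items are trivial for $s=1$. Steps 1 and 2 and the pipeline schedule use only these items, internal randomness, and the features previously given to level $s$. Induction on $t$ therefore gives the last two items. The predictions of level $s$ depend additionally only on copy $s$, so they are $\mathcal F_{s+1}$-measurable. This gives the first two items for level $s+1$.

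Consequently, given $\mathcal F_s$, all $X_b$, $\xi_b$, $Z_b$ and $c_b(\cdot)$ of level $s$ are fixed, as is the index of the state used in each round. The entries of $v$ remain independent and 1-sub-Gaussian.

Let $\mathcal G_s\in\mathcal F_s$ be the event that (13) holds at level $s$ and, except in the first-order configuration, that every state $0,\dots,B$ of this level satisfies

$$\tfrac12\sigma^2(x_{t,a})\le\hat\sigma^2(x_{t,a})\le2\sigma^2(x_{t,a})\quad\text{for all }t,a.\tag{20}$$

The features are fixed and $G_b$ is independent of $F_b$. For a nonzero feature, the ratio $\hat\sigma^2/\sigma^2$ is therefore a chi-square variable with $m$ degrees of freedom, divided by $m$. By the Chernoff bound, it leaves $[1/2,2]$ with probability at most $2e^{-m/11}\le2e^{-5L}$. A union bound over at most $KT(T+1)$ pairs, combined with Lemma 1, gives

$$\Pr(\mathcal G_s^c)\le T^{-2}.\tag{21}$$

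### 3) Regret decomposition

If $S=0$, then $\delta>1/2$ and $\mathrm{Reg}_T\le2T\le4\delta T$, as required. Assume $S\ge1$ and write $\Delta=\Delta_S\in[\delta,2\delta)$. Since $\delta\ge T^{-1/2}$, we have $S\le\min\{L,T\}$.

Let $I_{t,s}$ be the indicator that round $t$ executes step 3 at level $s$. In that case, let $\varepsilon_{t,s}$ be the largest absolute prediction error of level $s$ on $\mathcal A_s$. With $\phi(u)=\min\{1,\max\{u,0\}\}$, define

$$U_{t,s}=I_{t,s}\,\phi(\varepsilon_{t,s}-2\Delta_s).$$

Suppose step 3 is executed, and let $\mu^*_s$ be the largest mean in $\mathcal A_s$. If a best arm is removed, its prediction is more than $4\Delta_s$ below that of a surviving arm. Its mean then exceeds that arm's mean by at most $2\varepsilon_{t,s}-4\Delta_s$. In addition, every surviving arm has mean at least $\mu_s^*-4\Delta_s-2\varepsilon_{t,s}$. Since means differ by at most 2,

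$$\mu^*_s-\mu^*_{s+1}\le2U_{t,s},\qquad \mu_s^*-\mu_{t,a}\le8\Delta_s+2U_{t,s}\quad\text{for }a\in\mathcal A_{s+1}.$$

It follows that any arm in $\mathcal A_s$, for $1\le s\le S+1$, has regret at most $16\cdot2^{-s}+2\sum_{j<s}U_{t,j}$. If $N_s$ counts the rounds that end in step 1 of level $s$, we obtain

$$\mathrm{Reg}_T\le8\Delta T+\sum_{s=1}^S\Big(16\Delta_s(\mathrm EN_s+q_sT)+2\sum_t\mathrm EU_{t,s}\Big).\tag{22}$$

Let $\beta_{t,a}$ and $\nu_{t,a}$ be the bias and the noise term in (16) for the state of level $s$ used in round $t$. Then $U_{t,s}\le U^\nu_{t,s}+U^\beta_{t,s}$, where

$$U^\nu_{t,s}=I_{t,s}\max_{a\in\mathcal A_s}\phi(|\nu_{t,a}|-\Delta_s),\qquad U^\beta_{t,s}=I_{t,s}\max_{a\in\mathcal A_s}\phi(|\beta_{t,a}|-\Delta_s).$$

### 4) Cost of the variance

On $\mathcal G_s\cap\{I_{t,s}=1\}$, every arm in $\mathcal A_s$ has $\sigma^2\le2\tau_s$. This follows from step 1 and (20), or from $\lambda_s=1/\tau_s$ in the first-order configuration. Given $\mathcal F_s$, inequality (17) then shows that $\nu_{t,a}$ is sub-Gaussian with variance proxy $4\tau_s$. On $\mathcal G_s$, therefore,

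$$\mathrm E[U^\nu_{t,s}\mid\mathcal F_s]\le K\int_{\Delta_s}^\infty2e^{-u^2/(8\tau_s)}\,du\le\frac{K\Delta_s}{2\ell_s}e^{-2\ell_s}\le\frac\Delta2\,2^{-(S-s)}.$$

Using (21) on the complement gives

$$\sum_{s,t}\mathrm EU^\nu_{t,s}\le\Delta T+1.\tag{23}$$

On $\mathcal G_s$, each sample counted by $N_s$ has $\sigma^2>\tau_s/2$. Lemma 2 and (21) imply $\mathrm EN_s\le18d\Lambda/\tau_s+1$. Since $\sum_s\ell_s/\Delta_s\le4\ln(2K)/\Delta$,

$$\sum_s\Delta_s\,\mathrm EN_s\le\frac{Cd\Lambda\ln(2K)}\Delta+1.\tag{24}$$

In the first-order configuration, $N_s=0$.

### 5) Cost of the bias

For unit blocks, on $\mathcal G_s\cap\{I_{t,s}=1\}$, inequality (17) gives $\beta_{t,a}^2\le16\tau_s\le\Delta_s^2$ for all $a\in\mathcal A_s$. Hence $\sum_{s,t}\mathrm EU^\beta_{t,s}\le1$, and $q_s=0$.

In the other two configurations, we use $\phi(|\beta|-\Delta_s)\le\min\{1,\beta^2\}/\Delta_s$. The biases and the set $\mathcal A_s$ are determined before the random choice in step 2. Whenever that step is reached, which is necessary for $I_{t,s}=1$, each arm of $\mathcal A_s$ is given to level $s$ with probability at least $q_s/K$. Thus

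$$\frac{q_s\Delta_s}K\sum_t\mathrm EU^\beta_{t,s}\le\mathrm E\sum_{t\text{ given to level }s}\min\{1,\beta_{t,a_t}^2\}\le4\lambda_s+1\le5\lambda_s,$$

by (18) and (21). If $q_s=1$, step 3 is never executed and $U^\beta_{t,s}=0$. In either case, the definition of $q_s^\circ$ gives

$$16\Delta_sq_sT+2\sum_t\mathrm EU^\beta_{t,s}\le26\sqrt{K\lambda_sT}.\tag{25}$$

### 6) Conclusion

For long blocks, substituting (23)–(25) into (22) gives

$$\mathrm{Reg}_T\le C\Big(\Delta T+\frac{d\Lambda\ln(2K)}\Delta+S\sqrt{KnLT}\Big),$$

where additive constants are absorbed because $\Delta T\ge1$. For unit blocks, the last term is absent. Since $S\le L$, and $n\le2(n-1)$ for $n\ge2$, the choice of $\delta$ yields (6).

In the first-order configuration,

$$\sum_s\sqrt{\lambda_s}=4\sum_s\frac{\sqrt{\ell_s}}{\Delta_s}\le\frac{16\sqrt{\ln(2K)}}\Delta .$$

Hence $\mathrm{Reg}_T\le C\big(\Delta T+\sqrt{KT\ln(2K)}/\Delta\big)$, which yields (7).

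Finally, arm selection takes $O(SKdm)$ operations. Only the level that receives the sample performs background work, and it does $O(d+md^2/n)$ operations. In the first-order configuration, these costs are $O(SKd)$ and $O(d)$. This proves the latency bounds. ∎

## Appendix B: Proof of Corollary 1

We have $K(\tilde n-1)L^3\le d$, so the second term in (6) is at most $C\sqrt{dT}$. Also $Ld^2/\tilde n\le L^4Kd$. Together with (7) and $\mathrm{Reg}_T\le2T$, this proves (8) and the latency bound.

For (9), we use the standard reduction to independent multi-armed bandits [2], [18]. Let

$$k=\min\{K,d,T\},\quad H=\min\{\lfloor d/k\rfloor,\lfloor\sqrt{T/k}\rfloor\},\quad T_0=\lfloor T/H\rfloor,\quad \gamma=\tfrac12\sqrt{k/T_0}.$$

Take $H$ disjoint groups of $k$ coordinates. During the $i$-th segment of $T_0$ rounds, the arms are the basis vectors of group $i$, with repetitions if $K>k$. Any remaining rounds have zero features, and the noise is standard Gaussian.

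In each group, one independently and uniformly chosen coordinate of $\theta$ equals $\gamma$. All other coordinates are zero. Since $T_0\ge T/(2H)$, we have $\|\theta\|^2=H\gamma^2\le H^2k/(2T)\le1$.

Fix a group and the coordinates of $\theta$ outside it. Let $n_j$ count the plays of its $j$-th vector. Write $\mathrm E_j$ for expectation when coordinate $j$ is chosen, and $\mathrm E_0$ when the whole group is zero. The divergence of the latter law from the former is $\gamma^2\mathrm E_0n_j/2$. Pinsker's inequality gives

$$\mathrm E_jn_j\le\mathrm E_0n_j+\frac{T_0\gamma}2\sqrt{\mathrm E_0n_j}.$$

By Jensen's inequality, the average of the right side over $j$ is at most $T_0/k+T_0/4\le3T_0/4$. The regret averaged over $\theta$ is therefore at least

$$\frac{H\gamma T_0}4\ge\frac18\sqrt{\frac{HkT}2}\ge\frac1{16}\min\{\sqrt{dT},\,k^{1/4}T^{3/4}\},$$

where we used $Hk\ge\frac12\min\{d,\sqrt{kT}\}$. If $k=K$ or $k=T$, this implies (9) directly. If $k=d$, then $d\le T$ and $k^{1/4}T^{3/4}\ge\sqrt{dT}$, so (9) follows again. ∎

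## Appendix C: Proof of Theorem 2

### 1) The learner

All samples are given to one estimator with $n=d$ and $\lambda=dL$. Since (20) may fail for adaptive features, we estimate widths by a subsampled median, following the idea of [19].

Draw once a matrix $G\in\mathbb R^{d\times N}$ with i.i.d. standard Gaussian entries, where $N=\lceil C_0(d+L)\rceil$ and $C_0$ is a large absolute constant. Maintain $Z_b=F_bG$. By (4),

$$Z_{b+1}=Z_b-\kappa(F_bh)(h^\top G),$$

which takes $O(dN)$ operations per block.

After receiving the features of a round, draw $m$ columns $\zeta_1,\dots,\zeta_m$ of the matrix $Z$ in use, uniformly and independently. Set

$$\tilde\sigma(x)=10\operatorname{median}_i|\zeta_i^\top x|,\qquad\Gamma=135\,dL,$$

and play an arm maximizing $\hat\mu(x_{t,a})+\sqrt{2\Gamma}\,\tilde\sigma(x_{t,a})$. The latency is $O(LKd)$.

### 2) Accuracy of the widths

Halfspaces in $\mathbb R^d$ have VC dimension $d+1$. By uniform convergence [20, Thm. 6.8], for large enough $C_0$ and with probability at least $1-e^{-L}$, the fraction of columns of $G$ in every halfspace is within $0.03$ of its Gaussian measure.

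For a unit vector $u$, the set $\{g:0.1\le|g^\top u|\le2\}$ has Gaussian measure at least $0.87$. Its indicator is a signed sum of four halfspace indicators. It therefore contains at least $3/4$ of the columns, simultaneously for all $u$.

Apply this with $u$ proportional to $F_b^\top x$. By Hoeffding's inequality over the freshly drawn columns, each arm in each round satisfies

$$\sigma(x)\le\tilde\sigma(x)\le20\,\sigma(x)\tag{26}$$

except with probability $e^{-m/8}$. Thus (26) holds throughout with probability at least $1-2/T$.

### 3) Confidence ellipsoid

We use the notation of (11) and (12), now with $\vartheta=\theta$ and the actual noise. Since $\rho\le1/4$,

$$r_j^\top Q_jr_j\le\tfrac12\|p_j\|^2+2v_j^\top Q_jv_j,$$

$$2\bar\omega_j=\tfrac14\|(I-Q_j)p_j+Q_jv_j\|^2\le\tfrac12\|p_j\|^2+v_j^\top Q_jv_j.$$

Hence

$$\|e_{j+1}\|^2_{A_j}+2\bar\omega_j\le\|e_j\|^2_{A_j}+\big(2p_j^\top v_j-\|p_j\|^2\big)+3v_j^\top Q_jv_j.\tag{27}$$

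By Ville's inequality, each of the next four bounds holds for all $b$ with probability at least $1-e^{-L}$.

**(i)** Each entry of $p_j$ is determined before the corresponding noise value. Thus $\exp\sum_{j\le b}(p_j^\top v_j-\|p_j\|^2/2)$ is a supermartingale, and

$$\sum_{j\le b}(2p_j^\top v_j-\|p_j\|^2)\le2L.$$

**(ii)** With $u_j$ as in Lemma 2, the inequality $e^{-u}\le1-u/2$ on $[0,1]$ shows that $\exp\sum_{j\le b}(\operatorname{tr}Q_j/16-u_j)$ is a supermartingale. By (19),

$$\sum_{j\le b}\operatorname{tr}Q_j\le17d\Lambda+16L\le33\,dL.$$

**(iii)** We apply the method of mixtures [4] to each block. Let $g_j=X_j^\top v_j$. For fixed $\eta$, the variable $\exp(\eta^\top g_j-\|X_j\eta\|^2/2)$ has mean at most one given the history preceding block $j$, which determines $A_j$. Integrating over $\eta\sim\mathcal N(0,A_j^{-1})$ shows that the same is true of

$$\det(I+Q_j)^{-1/2}\exp\Big(\tfrac12\|g_j\|^2_{(A_j+X_j^\top X_j)^{-1}}\Big).$$

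The running product of these factors is a supermartingale. Using $A_j+X_j^\top X_j\preceq\frac54A_j$ and $\ln\det(I+Q_j)\le\operatorname{tr}Q_j$, we obtain

$$\sum_{j\le b}v_j^\top Q_jv_j\le\frac54\Big(\sum_{j\le b}\operatorname{tr}Q_j+2L\Big).$$

Under (ii), the right side is at most $44\,dL$.

**(iv)** Let $\chi_j$ now be the indicator that $\|e_{j+1}\|^2_{A_j}\le2\Gamma$. It is determined before $\xi_j$ is drawn, and $\chi_j\omega_j\le\Gamma/(4L)$. Since $e^u\le1+2u$ on $[0,1]$, the process $\exp\big(\frac{4L}\Gamma\sum_{j\le b}\chi_j(\omega_j-2\bar\omega_j)\big)$ is a supermartingale. Therefore

$$\sum_{j\le b}\chi_j(\omega_j-2\bar\omega_j)\le\Gamma.$$

Suppose all four bounds hold. Summing (27) and using $\lambda+2L+132\,dL\le\Gamma$ gives

$$\|e_{b+1}\|^2_{A_b}+2\bar\omega_b\le\Gamma+\sum_{j<b}(\omega_j-2\bar\omega_j).$$

By (iv) and induction, $\chi_b=1$ for every $b$. Adding $\omega_b-2\bar\omega_b$ to both sides and using (iv) again gives $\|e_{b+1}\|^2_{A_{b+1}}\le2\Gamma$. The initial state satisfies the same bound.

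### 4) Regret

With probability at least $1-6/T$, inequality (26) holds and $|\hat\mu(x)-x^\top\theta|\le\sqrt{2\Gamma}\,\sigma(x)$ for all arms and rounds. The regret of round $t$ is then at most

$$2\sqrt{2\Gamma}\,\tilde\sigma(x_{t,a_t})\le40\sqrt{2\Gamma}\,\sigma(x_{t,a_t}).$$

By the Cauchy–Schwarz inequality and Lemma 2,

$$\mathrm{Reg}_T\le40\sqrt{2\Gamma}\,\sqrt{9d\Lambda T}+12,$$

which proves (10). ∎
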